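# Exact bounds on the survival of dominated actions under the target projection dynamic

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much probability a strictly dominated action can retain under the target projection dynamic in finite normal form games. For any convex restriction on payoff differences under which the action is dominated by a positive margin, we determine the supremum of its long-run frequency over all games obeying the restriction. If another action is better by at least $\delta\in(0,1)$, this supremum is $(1-\sqrt\delta)^2/2$, and the corresponding supremum for recurring peaks is $(1-\delta+\delta\ln\delta)/2$. Both are approached in $3\times2$ games, from open sets of initial states. We also characterize the restrictions that guarantee elimination, and show that the payoff wasted on all dominated actions together is asymptotically at most $1/4$, a constant that cannot be lowered.

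## 1. Introduction

Avoiding strictly dominated actions is among the weakest requirements of rational play. The best-response dynamic meets it in the long run, and so does the replicator dynamic from interior states (Samuelson and Zhang, 1992; Viossat, 2011). Many other adjustment processes do not. Berger and Hofbauer (2006) showed this for the Brown-von Neumann-Nash dynamic, Sandholm et al. (2008) for the projection dynamic, and Hofbauer and Sandholm (2011) for all population dynamics with four mild properties.

Much less is known about how large the failure can be. The general survival theorem is proved by slightly lowering the payoff of a duplicated action, and Hofbauer and Sandholm (2011) explore larger payoff gaps numerically. Mertikopoulos and Viossat (2022) ask how strongly a surviving strategy can be dominated. They give explicit answers for certain imitation dynamics with two strategies, whose rest points need not be Nash equilibria.

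This paper concerns the *target projection dynamic* (Friesz et al., 1994; Sandholm, 2005), which Tsakas and Voorneveld (2009) derived from myopic optimization with a quadratic cost of leaving the status quo. They proved that an action disappears if another action beats it by a gap of at least 2, or if it is strictly dominated and the player has only two actions. So a status-quo bias can sustain small mistakes, but not large ones. *Exactly how much of a given mistake can it sustain?* We use two measures:

> FREQUENCY: the upper limit of the time average of the action's probability,
>
> PEAK: the upper limit of the probability itself.

Theorem 3.1 determines the worst-case frequency. Suppose we know only that the payoff advantages of $n$ other actions over the given one lie in a convex set $K$, on which some mixture of them has an advantage bounded away from zero. Then the supremum of the frequency, over all such games and all solutions, is

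$$\sup_{d\in K,\ 0<\theta<1}\ \theta\,R\Big(\frac{d}{1-\theta}\Big),$$

where $R$ is the action's probability in the static linear choice model of Rosenthal (1989). This value is approached from most initial states in three-player games, and from open sets of initial states in two-player games. In particular:

- The gap that guarantees elimination is exactly 1. For a gap $\delta<1$, the worst-case frequency is $(1-\sqrt\delta)^2/2$ (Corollaries 3.1 and 3.2).
- The gaps of several dominating actions add up. For domination by a mixed strategy, the critical gap is the largest probability in the mixture (Corollary 3.2).

The worst-case peak for a gap $\delta<1$ is $(1-\delta+\delta\ln\delta)/2$ (Theorem 4.1). Both worst cases for a single dominating action are approached in $3\times2$ games, the smallest in which survival is possible. Finally, Theorem 3.2 gives sharp bounds for all dominated actions together, independent of the size of the game and of its payoffs. We know of no earlier exact worst-case survival law for a dynamic whose rest points are the Nash equilibria and which fails to eliminate dominated actions.

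Our examples borrow the "feeble twin" of Berger and Hofbauer (2006) and Hofbauer and Sandholm (2011), and the oscillating environments of Viossat (2011) and Mertikopoulos and Viossat (2022). Here the oscillation is produced by opponents who themselves follow the dynamic.

Section 2 introduces the model and a duality formula. Section 3 contains the main theorem, the upper bounds, and the three-player examples. Section 4 treats two-player games.

## 2. Notation and preliminaries

### 2.1. The dynamic and dominated actions

Let $P$ denote Euclidean projection onto the unit simplex of the appropriate dimension, and let $[z]_+=\max\{z,0\}$. The map $P$ is nonexpansive, and

$$P(z)_j=[z_j+\lambda]_+, \tag{1}$$

where $\lambda$ is the unique number for which these coordinates sum to one (Tsakas and Voorneveld, 2009, Proposition 2.2).

In a finite normal form game, consider a player with action set $A$ and mixed strategy $x$. Let $U\in\mathbb R^A$ list the expected payoffs of her actions against the opponents' current strategies. Under the ***target projection dynamic (TPD)***,

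$$\dot x=y-x,\qquad y=P(x+U). \tag{2}$$

We call $y$ the target. Every player follows this rule, but $x$, $y$ and $U$ always refer to player 1. The vector field is Lipschitz in the state and continuous in the payoffs. Solutions therefore exist, are unique, and depend continuously on the initial state and the game. Note that $\|\dot x\|\le\sqrt2$ in every game.

Fix $n\ge1$ and actions $S=\{0,1,\dots,n\}\subseteq A$. Action $0$ is the one under study, and

$$d=(U_1-U_0,\dots,U_n-U_0)$$

is the vector of advantages over it. Its *frequency* along a solution is $\limsup_{T\to\infty}\frac1T\int_0^Tx_0(t)\,dt$, and its *peak* is $\limsup_{t\to\infty}x_0(t)$.

**Definition 2.1.** A nonempty convex set $K\subseteq\mathbb R^n$ is ***dominating*** if $\inf_{d\in K}\langle p,d\rangle>0$ for some probability vector $p$. A game is ***of type $K$*** if $d\in K$ at every strategy profile.

The type places no restriction on the opponents or on actions outside $S$. Every game in which action $0$ is strictly dominated, by a pure or a mixed strategy, has a dominating type: take $S=A$ and let $K$ be the convex hull of the advantage vectors.

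### 2.2. Projections and linear choice

For $d\in\mathbb R^n$, let $R(d)=P(0,d_1,\dots,d_n)_0$. This is the probability of action $0$ in Rosenthal's (1989) model with unit precision; Voorneveld (2006) relates that model to quadratic control costs. Define

$$\Phi(K)=\sup_{d\in K,\ 0<\theta<1}\theta\,R\Big(\frac d{1-\theta}\Big). \tag{3}$$

For $q\in[0,1]^n$, put $M(q)=1+\sum_jq_j$ and $\gamma_K(q)=\inf_{d\in K}\langle q,d\rangle$. The next result is proved in the Appendix.

**Proposition 2.1.** *Let $d\in\mathbb R^n$, and let $K\subseteq\mathbb R^n$ be nonempty and convex.*

*(i) $R(d)=\big[\min_{q\in[0,1]^n}(1-\langle q,d\rangle)/M(q)\big]_+$. In particular, $R(d)=0$ if and only if $\sum_j[d_j]_+\ge1$.*

*(ii) $\displaystyle\Phi(K)=\min\Big\{\frac{[1-\sqrt{\gamma_K(q)}\,]_+^2}{M(q)}:\ q\in[0,1]^n,\ \gamma_K(q)\ge0\Big\}$.*

## 3. The survival of dominated actions

Sets of initial states are measured by normalized Lebesgue measure.

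**Theorem 3.1.** *Let $K\subseteq\mathbb R^n$ be dominating and let $\varepsilon>0$.*

*(i) Along every solution of the TPD in every game of type $K$, the frequency of action $0$ is at most $\Phi(K)$.*

*(ii) There is an $(n+2)\times2\times2$ game of type $K$ in which*

$$\liminf_{t\to\infty}x_0(t)\ge\Phi(K)-\varepsilon \tag{4}$$

*for all initial states outside a set of measure less than $\varepsilon$.*

*(iii) There is an $(n+2)\times2$ game of type $K$ in which (4) holds on a nonempty open set of initial states. It continues to hold there after any sufficiently small perturbation of the payoffs.*

The idea behind (3) is as follows. Let the actions in $S$ have constant payoffs $u=(0,d)$, and let an outside option alternate rapidly between being very bad, a fraction $\theta$ of the time, and very good. While it is bad, the player aims at some target $\bar y$ supported on $S$. While it is good, all probabilities in $S$ shrink proportionally, which erases part of the lead of the better actions. The probabilities settle near $\theta\bar y$. Consistency requires $\bar y=P(\theta\bar y+u)$, and this is solved by $\bar y=P(u/(1-\theta))$. Part (i) says that no environment of type $K$ does more for action $0$ than these simple ones.

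We prove (i) and (ii) in the next two subsections, and (iii) in Section 4.

### 3.1. Upper bounds

Sandholm et al. (2008) observed that under the projection dynamic, the lead of a dominating action over a dominated one grows at interior states. We follow a weighted version of this lead, and balance its growth against the losses incurred when the target omits action $0$.

**Proposition 3.1.** *Let $q\in[0,1]^n$, $\gamma\in(0,1]$ and $M=M(q)$. If $\langle q,d\rangle\ge\gamma$ at all times along a solution, then*

*(i) the frequency of action $0$ is at most $(1-\sqrt\gamma)^2/M$;*

*(ii) its peak is at most $(1-\gamma+\gamma\ln\gamma)/M$.*

**Proof.** Put

$$g=\sum_{j=1}^nq_j(x_j-x_0),\qquad s=x_0+\sum_{j=1}^nq_jx_j,\qquad\sigma=y_0+\sum_{j=1}^nq_jy_j.$$

Then $s,\sigma\in[0,1]$ and $Mx_0=s-g$. By (2),

$$\dot s=\sigma-s,\qquad\dot g=\sigma-My_0-g. \tag{5}$$

By (1), $\dot x_j\ge U_j+\lambda$ for all $j$, with equality if $y_j>0$. Hence

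$$\dot g\ge\langle q,d\rangle\quad\text{if }y_0>0,\qquad\quad\dot g\ge-g\quad\text{if }y_0=0. \tag{6}$$

*(i)* Let $c=(1-\sqrt\gamma)^2$ and $r=1-\gamma-c=2\sqrt\gamma(1-\sqrt\gamma)$. Define $V=[r-g]_+^2/(2\gamma)$, so that $\dot V=-[r-g]_+\,\dot g/\gamma$.

If $y_0=0$, then (6) gives

$$\dot V\le g[r-g]_+/\gamma\le r^2/(4\gamma)=c.$$

If $y_0>0$, then (5) and (6) give $My_0\le1-g-\gamma$ and $\dot V\le g-r$. In both cases,

$$My_0+\dot V\le c.$$

Substitute $y_0=x_0+\dot x_0$, integrate over $[0,T]$, and divide by $T$. The claim follows because $V$ and $x_0$ are bounded.

*(ii)* Let $c'=1-\gamma+\gamma\ln\gamma$, and define on $[0,1]$

$$H(s)=\begin{cases}-\gamma\ln(1-s)&\text{if }s\le1-\gamma,\\ s-c'&\text{if }s\ge1-\gamma.\end{cases}$$

This function is convex and continuously differentiable. It satisfies $0\le H'\le1$, $(1-s)H'(s)\le\gamma$, and $s-c'\le H(s)\le s$.

Let $W=H(s)-g$. If $y_0>0$, then $\dot W\le H'(s)(1-s)-\gamma\le0$. If $y_0=0$, then (5) and convexity give

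$$\dot W=H'(s)(\sigma-s)-\sigma+g\le H(\sigma)-H(s)-\sigma+g\le-W.$$

Therefore $W(T)\le W(0)e^{-T_0}$, where $T_0$ is the measure of $\{t\le T:y_0(t)=0\}$. Since $g\le1$, (6) also gives

$$g(T)-g(0)\ge\gamma(T-T_0)-T_0.$$

As $g$ is bounded, $T_0\to\infty$ when $T\to\infty$. Thus $\limsup W\le0$, and the claim follows from $Mx_0=s-g\le c'+W$. $\square$

**Proof of Theorem 3.1(i).** Let $q$ attain the minimum in Proposition 2.1(ii), and let $p$ be as in Definition 2.1. For $\eta\in(0,1)$, apply Proposition 3.1(i) to the vector $(1-\eta)q+\eta p$, with

$$\gamma=\min\{1,\ (1-\eta)\gamma_K(q)+\eta\gamma_K(p)\}>0.$$

Now let $\eta\to0$. $\square$

These arguments make no use of the opponents' rule of adjustment.

### 3.2. Rapid alternation

Suppose that $S\ne A$, and that the payoffs on $S$ equal a fixed vector $u\in\mathbb R^S$ plus a common, possibly varying, term. Write $x_S$ for the restriction of $x$ to $S$. Say that $S$ is *on* if its best payoff exceeds the best payoff outside $S$ by at least 2, and *off* if the reverse holds.

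As in Tsakas and Voorneveld (2009, Proposition 3.1), the target omits any action that trails another by at least 2. Indeed, if $U_k\le U_j-2$, then $x_k+U_k+\lambda\le x_j+U_j+\lambda-1\le0$. It follows from (1) that

$$\dot x_S=P(x_S+u)-x_S\quad\text{if $S$ is on},\qquad\quad\dot x_S=-x_S\quad\text{if $S$ is off}. \tag{7}$$

**Lemma 3.1.** *For each $\theta\in(0,1)$ there is a constant $C$ with the following property. Let $0<\tau\le1/2$. Suppose that in every sufficiently late interval of length $\tau$, the set $S$ is on for a total time of at least $\theta\tau-\tau^2$, and off for a total time of at least $(1-\theta)\tau-\tau^2$. Then*

$$\limsup_{t\to\infty}\Big\|x_S(t)-\theta P\Big(\frac u{1-\theta}\Big)\Big\|^2\le C\tau.$$

**Proof.** Let $\bar y=P(u/(1-\theta))$. The vector

$$\theta\bar y+u-\bar y=(1-\theta)\Big(\frac u{1-\theta}-\bar y\Big)$$

lies in the normal cone of the simplex at $\bar y$, so $P(\theta\bar y+u)=\bar y$. Put $e=x_S-\theta\bar y$. By (7) and nonexpansiveness of $P$,

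$$\langle e,\dot e\rangle\le(1-\theta)\langle e,\bar y\rangle\quad\text{if $S$ is on},\qquad\langle e,\dot e\rangle=-\|e\|^2-\theta\langle e,\bar y\rangle\quad\text{if $S$ is off}.$$

The norms of $e$, $\dot e$ and $\bar y$ never exceed 2. So when we integrate over a late interval $[t,t+\tau]$, replacing $e$ by $e(t)$ on the right-hand sides causes an error $O(\tau^2)$. The times at which $S$ is neither on nor off also contribute $O(\tau^2)$. The terms in $\langle e(t),\bar y\rangle$ cancel up to $O(\tau^2)$, leaving

$$\|e(t+\tau)\|^2\le\big(1-2(1-\theta)\tau\big)\|e(t)\|^2+C'\tau^2$$

for an absolute constant $C'$. Taking upper limits proves the claim with $C=C'/(2(1-\theta))$. $\square$

The alternation will come from matching pennies. Let players 2 and 3 have two actions each, and let $\xi_i\in[-1,1]$ be the probability of player $i$'s first action minus that of the second. Their first actions pay $\omega\xi_3$ and $-\omega\xi_2$, respectively, where $\omega>0$. Their second actions pay zero. Define the complex number

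$$\zeta=(1-\mathrm i\omega)(\xi_2+\mathrm i\xi_3).$$

Solutions near the equilibrium move on circles (Tsakas and Voorneveld, 2009, Corollary 4.1). We need to know what the other solutions do.

**Lemma 3.2.** *On the closed unit disc, $\dot\zeta=-\mathrm i\omega\zeta$. If $|\zeta(0)|\ge1$, then $|\zeta(t)|\to1$. The initial states with $|\zeta(0)|<1$ have measure less than $1/(1+\omega^2)$.*

**Proof.** Let $Q$ be the projection onto the square $[-1,1]^2\subset\mathbb C$. By (1), the target of $\xi_2+\mathrm i\xi_3$ is $Q(\zeta)$. Hence $\dot\zeta=(1-\mathrm i\omega)Q(\zeta)-\zeta$, which equals $-\mathrm i\omega\zeta$ on the square.

The function $\Lambda=\frac12|\zeta|^2-\frac12|\zeta-Q(\zeta)|^2$, a variant of Fukushima's (1992) regularized gap function, has gradient $Q(\zeta)$. Thus $\dot\Lambda=\langle Q(\zeta),Q(\zeta)-\zeta\rangle$, which is zero on the square and negative outside it. By LaSalle's principle, every limit set is an invariant subset of the square. As the motion there is a rotation, the limit set lies in the closed unit disc. The open disc consists of periodic orbits and a rest point, so it cannot be entered. This proves the second claim.

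Finally, $|\zeta|<1$ describes a disc of radius $(1+\omega^2)^{-1/2}$ in the square of pairs $(\xi_2,\xi_3)$, which has area 4. $\square$

**Proof of Theorem 3.1(ii).** Choose $d\in K$ and $\theta$ with $\theta R(d/(1-\theta))>\Phi(K)-\varepsilon/2$. Give the actions in $S$ the constant payoffs $u=(0,d)$. Give player 1 one further action, with payoff $-Gv$, where $G>0$ and

$$v=\operatorname{Re}\zeta-\cos\pi\theta.$$

Since $v$ is affine in $(\xi_2,\xi_3)$, this defines a normal form game of type $K$.

Let $\tau=2\pi/\omega$. Fix $\omega$ so large that $\tau\le1/2$, $C\tau<\varepsilon^2/4$ and $1/(1+\omega^2)<\varepsilon$. During one rotation on the unit circle, $v$ is positive for time $\theta\tau$ and negative for time $(1-\theta)\tau$. So for some $\nu>0$, we have $v>2\nu$ for time at least $\theta\tau-\tau^2$, and $v<-2\nu$ for time at least $(1-\theta)\tau-\tau^2$.

Let $|\zeta(0)|\ge1$. By Lemma 3.2 and continuous dependence on initial states, on every sufficiently late interval of length $\tau$ the curve $\zeta$ is within $\nu$ of such a rotation. If $G\nu\ge2+\max_j|u_j|$, Lemma 3.1 applies and yields (4). $\square$

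### 3.3. Critical gaps

**Corollary 3.1.** *Let $K$ be dominating. Then $x_0(t)\to0$ along every solution in every game of type $K$ if and only if*

$$\sum_{j=1}^n[d_j]_+\ge1\qquad\text{for all }d\in K. \tag{8}$$

**Proof.** By (3) and Proposition 2.1(i), condition (8) is equivalent to $\Phi(K)=0$. If $\Phi(K)=0$, Proposition 2.1(ii) provides a $q$ with $\gamma_K(q)\ge1$, and Proposition 3.1(ii) with $\gamma=1$ gives elimination. If $\Phi(K)>0$, apply Theorem 3.1(ii). $\square$

Thus an action disappears if, against every correlated belief about the opponents, its regrets toward the other actions *sum* to at least one. Necessity refers to the whole class of games of type $K$: a particular game may eliminate the action although (8) fails.

**Corollary 3.2.** *(i) Let $K=\{d:d_j\ge\delta_j\text{ for all }j\}$, where each $\delta_j>0$, and let $\Gamma=\sum_j\delta_j$. Then*

$$\Phi(K)=\frac{[1-\sqrt\Gamma\,]_+^2}{n+1}.$$

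*(ii) Let $K=\{d:\langle p,d\rangle\ge\delta\}$, where $p$ is a probability vector and $\delta>0$, and let $\mu=\max_jp_j$. Then*

$$\Phi(K)=\frac{[\sqrt\mu-\sqrt\delta\,]_+^2}{1+\mu}.$$

**Proof.** For the upper bounds, use $q=(1,\dots,1)$ and $q=p/\mu$, respectively, in Proposition 2.1(ii). For the lower bounds we may assume $\Gamma<1$ and $\delta<\mu$.

In (i), take $d=(\delta_1,\dots,\delta_n)$ and $\theta=1-\sqrt\Gamma$. By (1), $R(d/\sqrt\Gamma)=(1-\sqrt\Gamma)/(n+1)$.

In (ii), suppose $p_1=\mu$. Put $r=\sqrt{\delta/\mu}$, $\rho=\mu(1-r)/(1+\mu)$ and $\bar y=(\rho,1-\rho,0,\dots,0)\in\mathbb R^S$. Take $d_j=r(\bar y_j-\rho)$ and $\theta=1-r$. Then $\langle p,d\rangle=\mu r^2=\delta$ and $P(0,d/r)=\bar y$. So $\Phi(K)\ge(1-r)\rho$, which is the stated value. $\square$

### 3.4. All dominated actions together

For $j\in A$, define

$$\operatorname{gap}(j)=\max_p\ \min\big(\langle p,U\rangle-U_j\big),$$

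where $p$ ranges over the player's mixed strategies and the minimum is over the opponents' profiles. The gap is positive if $j$ is strictly dominated and zero otherwise. The *waste* of $x$ is $\sum_j\operatorname{gap}(j)\,x_j$. The player gains at least this amount, whatever the others do, by replacing each dominated action with a best dominating mixture.

**Theorem 3.2.** *Let $\delta\in(0,1)$. Along every solution of the TPD in every finite normal form game,*

$$\limsup_{t\to\infty}\sum_{j:\ \operatorname{gap}(j)\ge\delta}x_j(t)\le1-\delta,\qquad\quad\limsup_{t\to\infty}\sum_j\operatorname{gap}(j)\,x_j(t)\le\frac14.$$

*Over the class of all three-player games, neither bound can be lowered, even with $\liminf$ in place of $\limsup$.*

**Proof.** For each dominated $j$, choose $p^j$ attaining $\operatorname{gap}(j)$. It uses only undominated actions, since replacing a dominated $k$ in its support by $p^k$ would raise the minimum. Apply (6) with $j$ in the role of action $0$ and $q=p^j$. The function $g_j=\langle p^j,x\rangle-x_j$ satisfies $\dot g_j\ge\min\{\operatorname{gap}(j),-g_j\}$, so $\liminf g_j\ge0$.

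Let $\varepsilon>0$. At all sufficiently late times, if $j$ is dominated and $y_j>0$, then by (6),

$$\langle p^j,y\rangle=y_j+g_j+\dot g_j\ge\operatorname{gap}(j)-\varepsilon.$$

Let $\delta^*$ be the largest gap in the support of $y$ at such a time. Then $y$ gives the dominated actions a total probability of at most $1-\delta^*+\varepsilon$. Hence it gives at most $1-\delta+\varepsilon$ to those with gap at least $\delta$, and its waste is at most

$$\delta^*(1-\delta^*+\varepsilon)\le(1+\varepsilon)^2/4.$$

By (2), the upper limit of a linear function of $x$ is at most that of the same function of $y$. This proves both bounds.

For sharpness, take an integer $m>1/(1-\delta)$ and let players 2 and 3 be as in Lemma 3.2. Give player 1 a total of $m$ blocks of $m$ actions each. The payoffs in block $k$ are $u=(\delta,0,\dots,0)$ plus the common term $G\operatorname{Re}(\zeta e^{-2\pi\mathrm ik/m})$. During a rotation on the unit circle, each block has the strictly largest common term for a fraction $\theta=1/m$ of the time, and ties occur at finitely many instants.

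As in the proof of Theorem 3.1(ii), Lemma 3.1 applies to every block if $|\zeta(0)|\ge1$ and we take first $\omega$ and then $G$ large. By (1), the last $m-1$ coordinates of $P(u/(1-\theta))$ sum to $1-\delta-1/m$. The corresponding actions have gap at least $\delta$, and their total probability over all blocks eventually stays as close to $1-\delta-1/m$ as we wish. Let $m\to\infty$. For the waste, take $\delta=1/2$. $\square$

**Remark 3.1.** If the status-quo cost has weight $1/k$, the target is $P(x+\frac k2U)$ (Tsakas and Voorneveld, 2009, Eq. (8)). Our results then apply to the rescaled payoffs. The critical gap for one dominating action becomes $2/k$, and the sharp bound on the waste becomes $1/(2k)$. $\triangleleft$

## 4. Two-player games

With a single opponent, player 1 must take part in the oscillation that keeps her dominated action alive. We construct stable oscillations in an idealized switching system and transfer them to the TPD. In this section $A=S\cup\{*\}$. We write $x$ for $x_S$, a point of $\Sigma=\{x\in\mathbb R_+^S:\sum_jx_j\le1\}$.

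### 4.1. From relay systems to games

Given $u\in\mathbb R^S$ and an affine function $w:\mathbb R^S\to\mathbb R$, consider the *relay system*

$$\dot x=\begin{cases}P(x+u)-x&\text{if }v>0,\\-x&\text{if }v<0,\end{cases}\qquad\quad\dot v=w(x). \tag{9}$$

A *cycle* is a periodic solution $(x^*,v^*)$ along which $v^*$ has exactly two zeros per period, with $w\ne0$ at both. We place the upward crossing at time zero. The cycle is *stable* if the map from one upward crossing to the next is $C^1$ near $x^*(0)$ and its derivative there has spectral radius below one.

**Proposition 4.1.** *Let $(x^*,v^*)$ be a stable cycle of (9) and let $\varepsilon>0$. There are an $(n+2)\times2$ game with constant payoffs $u$ on $S$ and a nonempty open set $\mathcal O$ of initial states such that, in this game and all sufficiently close games, solutions from $\mathcal O$ satisfy*

$$\liminf_{t\to\infty}x_0(t)\ge\min_tx_0^*(t)-\varepsilon,\qquad\quad\limsup_{t\to\infty}x_0(t)\ge\max_tx_0^*(t)-\varepsilon.$$

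**Proof.** Being periodic, $x^*$ is an exponentially weighted average of its past targets, and so lies in $\Sigma$. Let $T$ be its period, and fix $T'>T$ with $v^*>0$ on $(T,T']$. In a suitable norm, the return map sends every small closed ball $\mathcal B$ around $x^*(0)$ into its interior.

Call a continuous curve $(x,v)$ on $[0,T']$ *good* if

- $\|x(t)-x^*(t)\|<\varepsilon$ for all $t\in[0,T']$, and
- there is an interval $[t_1,t_2]\subseteq[T/2,T']$ on which $x\in\operatorname{int}\mathcal B$, with $v(t_1)<0<v(t_2)$.

Goodness is an open condition in the uniform topology. Take $\mathcal B$ so small that every solution of (9) from the compact set $\mathcal D=(\mathcal B\cap\Sigma)\times\{0\}$ is good and has $w\ne0$ at all zeros of $v$ in $[0,T']$.

We now define the game. Choose $\eta>0$ with $\eta(T'+1)\max_\Sigma|w|\le1$. Let $\xi$ be the probability of player 2's first action minus that of the second, and put $v=\xi/\eta$. Player 2's actions pay $\eta w(x)$ and $0$. Player 1's actions pay $u$ on $S$, and $*$ pays $-Gv$. All payoffs are affine in the opponent's strategy, so this is a bimatrix game.

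The target of $\xi$ is the point of $[-1,1]$ nearest to $\xi+\eta w(x)$, so $|\dot\xi|\le\eta|w(x)|$. By the choice of $\eta$, solutions from $\mathcal D$ have $|\xi+\eta w(x)|\le1$ on $[0,T']$, and hence satisfy $\dot v=w(x)$ there. By (7), they satisfy the first equation of (9) whenever $G|v|\ge2+\max_j|u_j|$.

We claim that for large $G$, all solutions from $\mathcal D$ are good. Otherwise, take a sequence of solutions that are not good, with $G\to\infty$. They are uniformly Lipschitz, so a subsequence converges uniformly on $[0,T']$. The limit starts in $\mathcal D$, satisfies $\dot v=w(x)$, and satisfies the first equation of (9) wherever $v\ne0$. The relay solution from the same point has $w\ne0$ at each zero of $v$, so the two curves coincide, arc by arc. The limit is therefore good, which contradicts openness.

Fix such a $G$. By compactness and continuous dependence, there are an open neighborhood $\mathcal O$ of $\mathcal D$ and a neighborhood of the game for which all solutions from $\mathcal O$ are good. A good solution visits $\mathcal D\subset\mathcal O$ at some time in $[T/2,T']$. By induction, the whole time axis is covered by good pieces, which gives both inequalities. $\square$

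### 4.2. Stable cycles

All the cycles we need come from one system that does not depend on $u$:

$$(\dot s,\dot h)=\begin{cases}(1-s,\ 1)&\text{if }v>0,\\(-s,\ -h)&\text{if }v<0,\end{cases}\qquad\quad\dot v=w(s,h). \tag{10}$$

Here $s$ will be the total probability of $S$, and $h$ will measure the tilt toward its better actions. Cycles and their stability are defined as before. For $a,b>0$, let

$$D=\frac1{\coth a+\coth b},\qquad\quad X_\pm=(\coth b\pm1)\,(D,a).$$

**Proposition 4.2.** *For all $a,b>0$ there is an affine $w$ for which (10) has the following cycle: both coordinates of $(s,h)$ increase from $X_-$ to $X_+$ in time $2a$, and then decrease back to $X_-$ in time $2b$. Moreover:*

*(i) Fix $\theta\in(0,1)$ and let $(a,b)=(\theta\tau,(1-\theta)\tau)$. The cycle is stable for small $\tau>0$, and $X_\pm\to(\theta,\theta/(1-\theta))$ as $\tau\to0$.*

*(ii) Fix $a$. The cycle is stable for large $b$, and $X_+\to(1-e^{-2a},2a)$ as $b\to\infty$.*

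The proof is in the Appendix. To lift these cycles to (9), take $B\subseteq S$ on which $u$ is not constant. Let $N=|B|$, let $\bar u$ be the mean of $u$ on $B$, and define a linear map $\iota:\mathbb R^2\to\mathbb R^S$ by

$$\iota(s,h)_j=\frac sN+h(u_j-\bar u)\quad(j\in B),\qquad\quad\iota(s,h)_j=0\quad(j\notin B).$$

**Lemma 4.1.** *Suppose that every point of a stable cycle of (10) satisfies*

$$\frac1N+(1+h)(u_j-\bar u)>0\quad(j\in B),\qquad\quad\frac{1-s}N+u_j-\bar u<0\quad(j\in S\setminus B). \tag{11}$$

*Then its image under $\iota$ is a stable cycle of (9), for a suitable affine function $w$.*

**Proof.** The map $\iota$ is injective, so each $x\in\mathbb R^S$ is uniquely of the form $\iota(s,h)+e$, with $e$ orthogonal to the range of $\iota$. In particular, $\sum_{j\in B}e_j=0$. Define $w(x)=w(s,h)$.

Put $\lambda=(1-s)/N-\bar u$. The numbers $x_j+u_j+\lambda$ are the expressions in (11) plus $e_j$. Near the image of the cycle, they are therefore positive on $B$, where they sum to one, and negative elsewhere. So $\lambda$ is the number in (1).

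For $v>0$, it follows that $\dot x_j=\iota(1-s,1)_j$ on $B$ and $\dot x_j=-e_j$ elsewhere. For $v<0$, we have $\dot x=\iota(-s,-h)-e$. Thus $(s,h,v)$ obeys (10). Each coordinate of $e$ is constant or decays when $v>0$, and decays at unit rate when $v<0$. The return map is smooth, and its derivative at the cycle is block diagonal. One block is the derivative for (10), and the other has norm less than one. $\square$

### 4.3. Extremal games

**Proof of Theorem 3.1(iii).** We may assume $\varepsilon<\Phi(K)$, since otherwise (4) is trivial. Choose $d\in K$ and $\theta$ with $\theta R(d/(1-\theta))>\Phi(K)-\varepsilon/2$, and put $u=(0,d)$. Only finitely many values of $\theta$ satisfy $(1-\theta)/N+u_j-\bar u=0$ for some $j\in S$ and some nonempty $B\subseteq S$. By continuity of $R$, we can avoid them.

Let $B$ be the support of $\bar y=P(u/(1-\theta))$. It contains $0$. Since $K$ is dominating, some $u_j$ is positive, and by (1) this $j$ also lies in $B$. So $u$ is not constant on $B$. Again by (1),

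$$\bar y_j=\Big[\frac1N+\frac{u_j-\bar u}{1-\theta}\Big]_+\qquad(j\in S).$$

Hence (11) holds at $(s,h)=(\theta,\theta/(1-\theta))$, and $\iota$ maps this point to $\theta\bar y$. For small $\tau$, Proposition 4.2(i) and Lemma 4.1 give a stable cycle of (9) on which $x_0^*>\Phi(K)-\varepsilon/2$. Apply Proposition 4.1 with $\varepsilon/2$. $\square$

Rapid alternation produces the worst frequency. The worst peaks come from the opposite pattern: brief visits to $S$, separated by long absences.

**Theorem 4.1.** *Let $K=\{d:d_j\ge\delta_j\text{ for all }j\}$, where each $\delta_j>0$ and $\Gamma=\sum_j\delta_j<1$. The supremum of the peak of action $0$, over all games of type $K$ and all solutions, is*

$$\frac{1-\Gamma+\Gamma\ln\Gamma}{n+1}.$$

*Any smaller number is exceeded on a nonempty open set of initial states in some $(n+2)\times2$ game of type $K$, and in all games sufficiently close to it.*

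**Proof.** The upper bound is Proposition 3.1(ii) with $q=(1,\dots,1)$ and $\gamma=\Gamma$.

For the lower bound, take $u=(0,\delta_1,\dots,\delta_n)$, $B=S$ and $2a=\ln(1/\Gamma)$. Then $\bar u=\Gamma/N$, and (11) holds whenever $0\le h<1/\Gamma-1$. Since $\ln(1/\Gamma)<1/\Gamma-1$, the cycle of Proposition 4.2(ii) is stable and satisfies (11) for large $b$. On its image, $x_0^*=(s-\Gamma h)/(n+1)$. As $b\to\infty$, we have $X_+\to(1-\Gamma,-\ln\Gamma)$, so the value of $x_0^*$ at $X_+$ tends to the stated number. Apply Lemma 4.1 and Proposition 4.1. $\square$

For example, an action that is always $1/4$ worse than another has worst-case frequency $1/8$ and worst-case peak $(3-\ln4)/8\approx0.20$.

**Remark 4.1.** For $n=1$, the examples are $3\times2$ games, and neither dimension can be reduced. A player with two actions eliminates a dominated one (Tsakas and Voorneveld, 2009, Proposition 3.2). If the opponent has one action, $U$ is constant. Then $\langle x,U\rangle$ increases strictly unless $x$ is a best response (ibid., Theorem 3.2), so dominated actions again disappear. $\triangleleft$

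**Remark 4.2.** The extremal games use large payoffs for the outside option, and we make no claim of sharpness under an additional bound on all payoffs. The frequency has been determined for every dominating $K$. For the peak, Proposition 3.1(ii) gives an upper bound in general, but we have proved a matching positive lower bound only for the sets in Theorem 4.1. $\triangleleft$

## Appendix

**Proof of Proposition 2.1.** *(i)* The function

$$\rho\mapsto\rho+\sum_j[d_j+\rho]_+=\max_{q\in[0,1]^n}\big(M(q)\rho+\langle q,d\rangle\big)$$

is strictly increasing, and it equals one at $\rho^*=\min_q(1-\langle q,d\rangle)/M(q)$. By (1), $R(d)=[\lambda]_+$, where $[\lambda]_++\sum_j[d_j+\lambda]_+=1$. If either $\lambda$ or $\rho^*$ is positive, it solves both equations, so $\lambda=\rho^*$. Hence $R(d)=[\rho^*]_+$. The second claim follows from $\max_q\langle q,d\rangle=\sum_j[d_j]_+$.

*(ii)* With $h=\theta/(1-\theta)$, part (i) gives

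$$\theta R\Big(\frac d{1-\theta}\Big)=\Big[\min_q\frac{h/(1+h)-h\langle q,d\rangle}{M(q)}\Big]_+. \tag{12}$$

Elementary calculus shows that

$$\sup_{h\ge0}\Big(\frac h{1+h}-h\gamma\Big)=\begin{cases}[1-\sqrt\gamma\,]_+^2&\text{if }\gamma\ge0,\\+\infty&\text{if }\gamma<0.\end{cases} \tag{13}$$

So $\Phi(K)\le[1-\sqrt{\gamma_K(q)}]_+^2/M(q)$ whenever $\gamma_K(q)\ge0$.

For the converse, consider the convex set $\mathcal C=\{(h,hd):h\ge0,\ d\in K\}$ and the continuous function

$$f(q;h,z)=\frac h{1+h}-\langle q,z\rangle-\Phi(K)M(q).$$

It is affine in $q$, which ranges over a compact convex set, and concave in $(h,z)\in\mathcal C$. Under these conditions, Sion's (1958) minimax theorem gives $\min_q\sup_{\mathcal C}f=\sup_{\mathcal C}\min_qf$. The right-hand side is at most zero by (3) and (12). So some $q$ satisfies $f(q;\cdot)\le0$ on $\mathcal C$. By (13), this $q$ has $\gamma_K(q)\ge0$ and $[1-\sqrt{\gamma_K(q)}]_+^2\le\Phi(K)M(q)$. $\square$

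**Proof of Proposition 4.2.** We use the classical method of differentiating the map between switching times; see Åström (1995). Points are treated as column vectors.

EXISTENCE: The arcs

$$t\mapsto\Big(1-\frac{De^{-t}}{\sinh a},\ a\coth b+t\Big),\quad|t|\le a,\qquad\quad t\mapsto\frac{e^{-t}}{\sinh b}(D,a),\quad|t|\le b,$$

solve the equations for $(s,h)$ in (10) for $v>0$ and $v<0$, respectively. The first runs from $X_-$ to $X_+$, and the second runs back. Their time averages are

$$C_1=(1-D/a,\ a\coth b),\qquad\quad C_0=(D,a)/b.$$

Let $L(t)=\coth t-1/t$, which lies in $(0,1)$ for $t>0$. Then

$$C_1-C_0=aL(b)\,(\kappa,1),\qquad\text{where }\ \kappa=\frac Da\cdot\frac{L(a)+L(b)}{L(b)}. \tag{14}$$

Let $\ell$ be the row vector $(1,-\kappa)$, and set $w(X)=\ell(X-C_0)$. By (14), $w$ integrates to zero along each arc. With $\rho=\kappa a-D=DL(a)/L(b)>0$, its values at $X_\pm$ are

$$w_-=\rho(1-L(b))>0,\qquad\quad w_+=-\rho(1+L(b))<0.$$

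As a function of time, $w$ is concave along the first arc and increasing along the second. It therefore changes sign exactly once along each. Starting from $v=0$ at $X_-$, it follows that $v$ is positive inside the first arc, negative inside the second, and zero at their ends. This is the required cycle. The stated limits of $X_\pm$ follow from their definition.

THE RETURN MAP: The two flows have derivatives $E_1(t)=\operatorname{diag}(e^{-t},1)$ and $E_0(t)=e^{-t}I$. Let $F_1$ and $F_0=-X_-$ be the terminal velocities of the two arcs. An arc ends when the integral of $w$ returns to zero. By the implicit function theorem, the return map is smooth, and its derivative is $J=J_0J_1$, where

$$J_1=E_1(2a)-\frac{F_1\ell}{w_+}\int_0^{2a}E_1(t)\,dt,\qquad J_0=E_0(2b)-\frac{F_0\ell}{w_-}\int_0^{2b}E_0(t)\,dt. \tag{15}$$

STABILITY IN (ii): As $b\to\infty$, the numbers $D$, $\kappa$, $\rho$ and $-w_+$ have positive finite limits, so $J_1$ stays bounded. Since $w_-\sim\rho/b$ and $F_0=O(e^{-2b})$, we have $J_0\to0$. Hence $J\to0$.

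STABILITY IN (i): A real $2\times2$ matrix $J$ has spectral radius below one if

$$|\det J|<1,\qquad\det(I+J)>0,\qquad\det(I-J)>0.$$

We verify these conditions in turn.

*First condition.* We have $\int_0^{2a}E_1(t-2a)F_1\,dt=X_+-X_-$. The determinant formula for a rank-one update thus gives

$$\det J_1=e^{-2a}\Big(1-\frac{w_+-w_-}{w_+}\Big)=e^{-2a}\frac{w_-}{w_+}.$$

Likewise $\det J_0=e^{-4b}w_+/w_-$. So $\det J=e^{-2a-4b}\in(0,1)$.

*Second condition.* From $L(t)=t/3-t^3/45+O(t^5)$ we obtain

$$\frac Da=\frac b{a+b}\Big(1-\frac{ab}3+O(\tau^4)\Big),\qquad\frac{L(a)+L(b)}{L(b)}=\frac{a+b}b\Big(1-\frac{a^2-ab}{15}+O(\tau^4)\Big).$$

Therefore

$$\kappa=1-\frac{\theta(4-3\theta)}{15}\tau^2+O(\tau^4),\qquad\quad C_0=\Big(\theta+O(\tau^2),\ \frac\theta{1-\theta}\Big). \tag{16}$$

As $\tau\to0$, we have $w_\pm\sim\mp\theta^2\tau$ and $\ell\to\ell_0=(1,-1)$. Also $F_1\to F=(1-\theta,1)$ and $F_0\to-\frac\theta{1-\theta}F$. By (15), both $J_1$ and $J_0$ converge to $I+\frac2\theta F\ell_0$. The square of this matrix is $I$, because $\ell_0F=-\theta$. So $J\to I$ and $\det(I+J)\to4$.

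*Third condition.* Keep $w$ fixed. From a variable point $X$, follow the first flow for time $2a'$ and then the second for time $2b'$. Let $Y$ be the endpoint, and let $Z\in\mathbb R^2$ consist of the integrals of $w$ along the two arcs. Write $t=(a',b')$ and use subscripts for derivatives at the cycle. The Jacobian of $(X,t)\mapsto(X-Y,Z)$ is

$$\begin{pmatrix}I-Y_X&-Y_t\\Z_X&Z_t\end{pmatrix}.$$

Here $Z_t$ is triangular with diagonal $(2w_+,2w_-)$, while $Y_X=\operatorname{diag}(e^{-2a-2b},e^{-2b})$ and $J=Y_X-Y_tZ_t^{-1}Z_X$. Computing the determinant by each of the two Schur complements gives

$$4w_+w_-\det(I-J)=\det(I-Y_X)\,\det\big(Z_t+Z_X(I-Y_X)^{-1}Y_t\big). \tag{17}$$

The last matrix is the derivative of $Z$ with respect to $t$ along the family of closed curves, on which $X=Y$. These are the curves constructed above with parameters $(a',b')$, and we mark their quantities by primes. On this family,

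$$Z=\big(2a'w(C_1'),\ 2b'w(C_0')\big),\qquad\quad w(C_1')-w(C_0')=a'L(b')(\kappa'-\kappa),$$

the second identity by (14). Since $w(C_1)=w(C_0)=0$, the last determinant in (17) equals

$$4a^2bL(b)\,\det\frac{\partial(\kappa',w(C_0'))}{\partial(a',b')}. \tag{18}$$

Now $w_+w_-<0$ and $\det(I-Y_X)>0$, so it remains to show that (18) is negative.

The substitution $(a',b')=(\theta'\tau',(1-\theta')\tau')$ has Jacobian determinant $-\tau'$ with respect to $(\tau',\theta')$. We therefore need a positive determinant in the latter variables. The functions in (16) are analytic in $(\tau^2,\theta)$ near $\tau=0$, so their expansions may be differentiated. At the cycle,

$$\frac{\partial(\kappa',w(C_0'))}{\partial(\tau',\theta')}=\begin{pmatrix}-\frac2{15}\theta(4-3\theta)\tau+O(\tau^3)&O(\tau^2)\\[2pt]O(\tau)&1-(1-\theta)^{-2}+O(\tau^2)\end{pmatrix}.$$

Its determinant is

$$\frac{2\theta^2(4-3\theta)(2-\theta)}{15(1-\theta)^2}\,\tau+O(\tau^3),$$

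which is positive for small $\tau>0$. $\square$
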